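# A SHORT CONVERGENCE PROOF FOR A MODIFIED NEWTON METHOD FOR THE QUADRATIC VECTOR EQUATION OF MARKOVIAN BINARY TREES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of He, Huang and Deng that their modified Newton method, started from zero, converges monotonically to the minimal solution of a quadratic vector equation with nonnegative coefficients. As in their paper, the Jacobian at the solution is assumed to be a nonsingular $M$-matrix. Irreducibility is not needed. All inner steps are described by one map, which is even and preserves the order of nonnegative vectors.

## 1. Introduction

This note concerns the equation

$$x=a+b(x,x),\qquad b(u,v):=B(u\otimes v), \tag{1}$$

where $a\in\mathbb R^n$ and $B\in\mathbb R^{n\times n^2}$ are nonnegative. Inequalities between vectors or matrices are entrywise. When $a$ and $B$ describe a Markovian binary tree, the minimal nonnegative solution of (1) is the vector of extinction probabilities. We write

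$$F(x):=x-a-b(x,x).$$

Linearly convergent algorithms for (1) were given by Bean, Kontoleon and Taylor [1]. Newton's method was analyzed by Hautphenne, Latouche and Remiche [2] and, for a wider class of equations, by Poloni [3]. He, Huang and Deng [4] use each Jacobian for $m\ge2$ steps and reverse the sign of the first step. For $m=2$ this scheme is due to Kou, Li and Wang [5], and it was applied to a Riccati equation in [6]. The main result of [4], Theorem 2 there, says that the method converges monotonically from zero to the minimal positive solution $x^*$, provided that $F'(x^*)$ is a nonsingular irreducible $M$-matrix. The proof treats the first two inner steps separately, expands the error about an inner iterate, and leaves the later inner steps to analogy.

The closest related results concern the Shamanskii method [7], in which no sign is reversed. Its monotone convergence has been studied for Riccati equations [8, 9] and for other quadratic equations [10, 11]; see also [12] for Markovian binary trees. The proofs in [10, Lemmas 3.3, 3.4] and [11, Lemmas 3.3, 3.4] have three stages. They first establish a lemma for the Newton step. They then bound each inner step by an auxiliary Newton step, by comparing the inverses of two Jacobians. Finally, a further Taylor expansion gives the sign of the new residual, which is needed for the next inner step.

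In this paper we prove the whole of [4, Theorem 2] without these stages. We expand $F$ about the point at which the Jacobian is frozen. The inner loop then becomes an ordinary fixed-point iteration, so the ordering of its iterates is immediate. The reversed first step has no effect on the later ones, because $b(-u,-u)=b(u,u)$.

The ingredients are familiar. Rewriting a quadratic equation for the correction to an approximate solution is the idea of defect correction; see [3, Section 9.2] and [13]. Monotone iteration from zero is the usual construction of the minimal solution [3, Theorem 4]. Bounding a Newton iterate from below by a step of the basic iteration is used in [14]. C.-H. Guo [9] observed that, for Riccati equations, two Chebyshev-type methods are Shamanskii methods, and Remark 1 below is an observation of the same kind. Our contribution is the short proof obtained by applying these ideas to the inner loop. Our comparison of proofs is with [4, 10, 11]; we have not examined the full texts of [6, 8, 9, 12].

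Section 2 states the assumption and two elementary formulas. Section 3 contains the method and the proof. Section 4 gives a small example.

## 2. The assumption on the solution

Put

$$q(u):=b(u,u),\qquad J(x):=b(x,\cdot)+b(\cdot,x),$$

so that $F'(x)=I-J(x)$. Since $B\ge0$, both $q$ and $J$ are nonnegative and order-preserving on nonnegative vectors. Bilinearity gives $q(-u)=q(u)$ and

$$F(x+u)=F(x)+F'(x)u-q(u)\qquad\text{for all }x,u\in\mathbb R^n. \tag{2}$$

Throughout, $x^*$ is a nonnegative solution of (1) such that $I-J(x^*)$ is a nonsingular $M$-matrix, that is, $\rho(J(x^*))<1$. This is the standing assumption of [4], with irreducibility omitted.

If $0\le x\le x^*$, then $0\le J(x)\le J(x^*)$. Hence the Neumann series of $J(x)$ converges, and

$$F'(x)^{-1}=I+J(x)+J(x)^2+\dots\ \ge\ I. \tag{3}$$

## 3. Convergence of the modified Newton method

Fix $m\ge2$. For $k=0,1,\dots$, the method of [4] computes

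$$
\begin{aligned}
\tilde x_{k,1}&=x_k+F'(x_k)^{-1}F(x_k),\\
\tilde x_{k,p+1}&=\tilde x_{k,p}-F'(x_k)^{-1}F(\tilde x_{k,p}),\qquad 1\le p\le m-1,\\
x_{k+1}&=\tilde x_{k,m}.
\end{aligned}\tag{4}
$$

**Lemma 1.** *If $0\le x_k\le x^*$ and $F(x_k)\le0$, then step $k$ of* (4) *is well defined, and*

(a) $F(\tilde x_{k,p})\le0$ *for* $1\le p\le m$;

(b) $\tilde x_{k,1}\le x_k\le x_k-F(x_k)\le\tilde x_{k,2}\le\dots\le\tilde x_{k,m}\le x^*$.

**Proof.** Write $x=x_k$. By (3), $F'(x)$ is invertible, and the map

$$G(u):=F'(x)^{-1}\bigl(q(u)-F(x)\bigr)$$

is order-preserving on nonnegative vectors. By (2),

$$G(u)=u-F'(x)^{-1}F(x+u).$$

Thus the second line of (4) sends $x+u$ to $x+G(u)$, and $x^*-x$ is a fixed point of $G$.

Let $u_0=0$ and $u_{p+1}=G(u_p)$. By (3), $u_1=-F'(x)^{-1}F(x)\ge-F(x)\ge0$. Applying $G$ repeatedly to $0\le u_1$ and to $0\le x^*-x$, we obtain

$$0\le-F(x)\le u_1\le u_2\le\dots\le x^*-x. \tag{5}$$

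Now $\tilde x_{k,1}=x-u_1$ and $G(-u_1)=G(u_1)$, so

$$\tilde x_{k,p}=x+u_p,\qquad 2\le p\le m. \tag{6}$$

Hence (b) follows from (5). For (a), insert $F'(x)u_p=q(u_{p-1})-F(x)$ in (2):

$$F(x-u_1)=2F(x)-q(u_1)\le0,\qquad F(x+u_p)=q(u_{p-1})-q(u_p)\le0. \qquad\square$$

**Theorem 1.** *Let $a\ge0$ and $B\ge0$, and let $x^*\ge0$ be a solution of* (1) *at which $F'(x^*)$ is a nonsingular $M$-matrix. Then, for every $m\ge2$, the iteration* (4) *with $x_0=0$ is well defined, and for all $k\ge0$:*

(a) $F(x_k)\le0$, *and* $F(\tilde x_{k,p})\le0$ *for* $1\le p\le m$;

(b) $\tilde x_{k,1}\le x_k\le\tilde x_{k,2}\le\dots\le\tilde x_{k,m}=x_{k+1}\le x^*$;

(c) $0\le x^*-x_k\le J(x^*)^kx^*$, *and hence* $\lim_{k\to\infty}x_k=x^*$.

**Proof.** The hypotheses of Lemma 1 hold for $x_0=0$, since $F(0)=-a$, and the lemma carries them from $x_k$ to $x_{k+1}$. So the iteration is well defined, and (a) and (b) hold.

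Put $d_k=x^*-x_k\ge0$. Lemma 1(b) gives $x_{k+1}\ge x_k-F(x_k)$. Using (2) with $x=x^*$ and $u=-d_k$, we get

$$d_{k+1}\le d_k+F(x_k)=J(x^*)d_k-q(d_k)\le J(x^*)d_k .$$

Since $d_0=x^*$, $J(x^*)\ge0$ and $\rho(J(x^*))<1$, this proves (c). $\square$

Theorem 2 of [4] follows by taking $x^*$ to be the minimal positive solution and joining the chains (b) for $k=0,1,\dots$. The following two by-products are not needed for the proof.

**Remark 1.** The Shamanskii method with $m$ linear solves per Jacobian applies the map $y\mapsto y-F'(x_k)^{-1}F(y)$ exactly $m$ times, starting from $x_k$. Its inner iterates are therefore $x_k+u_1,\dots,x_k+u_m$. By (6), it agrees with (4) at every iterate except $\tilde x_{k,1}$. In particular, for equation (1) the two methods generate the same sequence $x_k$. The different iteration counts reported in [4, Table 2] thus cannot occur in exact arithmetic, if both methods use the same number of solves per Jacobian and the same stopping test on $x_k$.

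**Remark 2.** The map $G$ also gives the known order $m+1$, with an explicit constant that is valid from the first iteration. Under the assumptions of Theorem 1, formulas (3) and (5) yield

$$0\le d_k-u_{p+1}=F'(x_k)^{-1}\bigl(b(d_k,d_k-u_p)+b(d_k-u_p,u_p)\bigr)\le F'(x^*)^{-1}J(d_k)(d_k-u_p).$$

Apply this for $p=0,\dots,m-1$. Since $d_k-u_m=d_{k+1}$ and $\|J(d_k)\|_\infty\le2\|B\|_\infty\|d_k\|_\infty$, we find

$$\|x^*-x_{k+1}\|_\infty\le\bigl(2\|B\|_\infty\|F'(x^*)^{-1}\|_\infty\bigr)^m\,\|x^*-x_k\|_\infty^{m+1},\qquad k\ge0.$$

## 4. Numerical example

We illustrate Lemma 1 by an exact calculation.

**Example 1.** Let $n=1$, $a=1/4$, $B=3/4$ and $m=2$. The solutions of (1) are $x^*=1/3$ and $1$, and $J(x^*)=1/2$. At $x_0=0$ we have $G(u)=1/4+3u^2/4$, so $u_1=1/4$ and $u_2=19/64$. Table 1 shows that the modified Newton method and the Shamanskii method start in opposite directions and meet at the second inner step.

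Table 1. The first outer iteration for Example 1

| Method | First inner iterate | Its residual | $x_1$ | $F(x_1)$ |
|---|---|---|---|---|
| Modified Newton | $-1/4$ | $-35/64$ | $19/64$ | $-315/16384$ |
| Shamanskii | $1/4$ | $-3/64$ | $19/64$ | $-315/16384$ |

## 5. Conclusion

When the Jacobian at a nonnegative solution of (1) is a nonsingular $M$-matrix, monotone convergence of the modified Newton method from zero follows from the identity (2), the Neumann series (3) and the iteration of one order-preserving map. Because this map is even, the method has the same outer iterates as the Shamanskii method with the same number of solves per Jacobian.
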